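# Minimax Analysis of Nearest Neighbor Anomaly Scores in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Nearest-neighbor (NN) anomaly scores are empirical versions of the distance-to-measure (DTM). Gu, Akoglu and Rinaldo bounded their error uniformly over all query points in $\mathbb R^d$, at rate $\sqrt{d\log n/n}$ when the number $k$ of neighbors is proportional to the sample size $n$. We show that, for bounded distributions with regular NN radii, the correct rate for the DTM of order $q$ is
$$\frac{\min\{\sqrt d,\ q/\log(eq),\ n^{1/4}\}}{\sqrt n}.$$
Uniform consistency therefore requires no relation between $d$ and $n$. We also find the dependence on $k$. Our upper bound holds for all $n,k,d,q$, and a minimax lower bound matches it up to universal constants whenever $k\le n/4$ and $d\ge4\log(en/k)$. For the average $k$NN distance the rate is $\sqrt{\log(en/k)/k}$, and no regularity is needed. Dimension-free guarantees for anomaly detection under Huber contamination follow.

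## 1 Introduction

An unsupervised anomaly detector assigns a score to each point and flags the points with the largest scores. Two common scores are the average distance to the $k$ nearest observations ($k$NN) and the distance to the $k$th nearest ($k^{\rm th}$NN). They are the cases $q=1$ and $q=\infty$ of the empirical distance-to-measure [4]. To guarantee their behavior on arbitrary future queries, one needs error bounds that are uniform over the ambient space.

The available uniform bounds depend on the dimension. Chazal, Massart and Michel [5] give sup-norm bounds that grow with the covering dimension of the query domain, together with a pointwise lower bound that is sharp for very small $k$. The work closest to ours is that of Gu, Akoglu and Rinaldo [6]. Their Theorem 3.5 bounds the sup-norm error by $C\beta_n(\beta_n+\sqrt{k/n})$, where $\beta_n^2\asymp(d\log n+\log(1/\delta))/n$. They remove $d$ only when the supremum is restricted to the sample points.

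Dimension-free results are known for linear functions. Examples are the margin bounds of Bartlett and Mendelson [2], their tight form due to Larsen and Schalburg [9], and Boedihardjo's bound on the max-sliced Wasserstein distance [3]. The contraction argument of [2] can be applied to the squared DTM of order 2 on a bounded set. It gives the rate $\sqrt n/k$, which is uninformative for $k\le\sqrt n$.

In this paper we determine the sup-norm minimax rate jointly in $n,k,d$ and $q$, and show that the empirical DTM attains it. The main tool is a contraction inequality for functions that vanish at most of the sample points. Its proof uses chaining of mutual information, introduced by Asadi, Abbe and Verdú [1], and adapts van Handel's interpolation argument [7] for Talagrand's ellipsoid theorem.

## 2 Theoretical Analysis

We first fix the setting. We then give upper and lower bounds and apply them to anomaly detection. The Appendix contains the proofs. The letters $K,c$ denote positive universal constants that may change between occurrences, and $\lesssim,\asymp$ hide only such constants.

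### 2.1 Problem Setup

Let $X_1,\dots,X_n$ be i.i.d. from a distribution $P$ with support $S\subset\mathbb R^d$, and let $P_n$ be their empirical measure. Fix $1\le k<n$ and put $m=k/n$. Write $F_x(t)=P(B(x,t))$, where $B(x,t)$ is the closed Euclidean ball.

**Definition 2.1 (NN radius and DTM [4]).** For $0<p\le1$, let $r_p(x)=\inf\{t\ge0:F_x(t)\ge p\}$. The DTM of order $q$ is
$$D_q(x)=\Big(\frac1m\int_0^m r_p(x)^q\,dp\Big)^{1/q}\quad(1\le q<\infty),\qquad D_\infty(x)=r_m(x).$$

We set $r_p(x)=\operatorname{dist}(x,S)$ for $p\le0$ and $r_p=r_1$ for $p>1$. Replacing $P$ by $P_n$ gives $\hat F_x$, $\hat r_p$ and $\hat D_q$. Our assumptions involve one scale $R>0$.

- **Assumption (A0):** $S$ has diameter at most $R$.
- **Assumption (A1) at $x$:** $|r_p(x)-r_m(x)|\le R\,|p-m|/m$ for all $p$.

Under (A0), assumption (A1) only constrains levels near $m$. The regularity condition of [6], with $F_x(r_m(x))=m$ as used there, gives $|r_p-r_m|\le C|p-m|$ for $|p-m|<\varepsilon_0$. Both of our assumptions then hold with
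$$R=\max\{Cm,\ \operatorname{diam}S,\ (m/\varepsilon_0)\operatorname{diam}S\}.$$
The proof of the DTM bound in [6] applies that condition at every $x$ and every level $p\le m$. This forces $P(B(x,Cm))\ge m$ for $x\in S$, so $S$ is bounded in that setting too.

### 2.2 Uniform bounds for $\hat r_p$ and $\hat D_q$

Put
$$\Lambda=\log\frac{en}{k},\qquad H(Q)=\Lambda+d\log\Big(1+\frac{Q^2\Lambda}{d}\Big).$$
For $Q\ge1$ we have $H(Q)\le2Q^2\Lambda$ in every dimension.

**Theorem 2.2.** Assume (A0) and let $\delta\in(0,1)$. With probability at least $1-\delta$,
$$r_{p-m\eta}(x)-\frac{KR}{Q}\ \le\ \hat r_p(x)\ \le\ r_{p+m\eta}(x)+\frac{KR}{Q},\qquad \eta=K\sqrt{\frac{H(Q)+\log(1/\delta)}{k}},$$
for all $x\in\mathbb R^d$, $0<p\le m$ and $1\le Q\le\sqrt{k/\Lambda}$ such that $\eta\le1$. On the same event, the statement holds with $H(Q)$ replaced by $d\Lambda$ and the terms $KR/Q$ removed.

The last sentence follows from the relative VC inequality [10]. The first part is an analogue for balls of the halfspace bound in [9], with an additional gain when $d<Q^2\Lambda$.

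For the main result, let $q'=q/\log(eq)$, with $q'=\infty$ when $q=\infty$, and define
$$Q_q=\min\{q',\,(k/\Lambda)^{1/4}\},\qquad \mathcal H_q=\min\{d\Lambda,\ H(Q_q)\}.$$

**Theorem 2.3.** Assume (A0) and let $\delta\in(0,1)$. With probability at least $1-\delta$,
$$|\hat D_q(x)-D_q(x)|\le KR\sqrt{\frac{\mathcal H_q+\log(1/\delta)}{k}}$$
for all $q\in[1,\infty]$ and all $x\in\mathbb R^d$ at which (A1) holds. For $q=1$ the bound holds at every $x\in\mathbb R^d$, without (A1).

The leading term in [6, Theorem 3.5] is of order $Cm\sqrt{d\log n/k}$. Theorem 2.3 replaces $d\log n$ by $\mathcal H_q$, which is never of larger order and stays bounded as $d\to\infty$. No estimator does better.

**Theorem 2.4.** Let $\mathcal P$ be the class of distributions on $\mathbb R^d$ that satisfy (A0) and satisfy (A1) at every $x$. If $k\le n/4$, $d\ge4\Lambda$ and $q\in[1,\infty]$, then
$$\inf_{\tilde D}\ \sup_{P\in\mathcal P}\ \mathbb E\sup_{x\in\mathbb R^d}|\tilde D(x)-D_q(x)|\ \asymp\ R\min\Big\{1,\sqrt{\mathcal H_q/k}\Big\},$$
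where the infimum is over all estimators based on $X_1,\dots,X_n$.

**Remark.** If $Cm$ is much smaller than $\operatorname{diam}S$, it is useful to keep the two scales apart. When $p\mapsto r_p(x)$ is $C$-Lipschitz up to level $m(1+\eta)$, Theorem 2.2 and Minkowski's inequality bound the DTM error by $Cm\eta+K\operatorname{diam}(S)/Q$ for every $q$.

### 2.3 DTM for anomaly detection: dimension-free guarantees

In Huber's model, $P=(1-\varepsilon)P_0+\varepsilon P_1$, where the normal and anomalous distributions have disjoint supports $S_0$ and $S_1$. Proposition 3.6 of [6] concerns a "safety zone" $A\subset S_0$ on which the population DTM is smaller than on $S_1$. Theorem 2.3 transfers any such gap to the empirical scores.

**Corollary 2.5.** Assume (A0). If $q>1$, assume also (A1) on $A\cup S_1$. Suppose that $\sup_AD_q+h<\inf_{S_1}D_q$ for some $0<h\le R$, and that
$$k\ge K\frac{R^2}{h^2}\Big(\Lambda\min\Big\{d,\ q'^2,\ \frac{R^2}{h^2}\Big\}+\log\frac1\delta\Big).$$
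Then $\sup_A\hat D_q<\inf_{S_1}\hat D_q$ with probability at least $1-\delta$.

Indeed, $\mathcal H_q\le2\Lambda\min\{d,q'^2,\sqrt{k/\Lambda}\}$ here, so the error in Theorem 2.3 is at most $h/2$. The conclusion covers all points of $A\cup S_1$, including queries chosen after seeing the data. The corresponding guarantee in [6] needs $n$ to grow at least linearly with $d$.

### 2.4 Illustrative examples

The following are special cases of Theorem 2.4, with $R=1$ and $k\ge\Lambda$.

| Score | Regime | Minimax rate |
|---|---|---|
| $k$NN and $\mathrm{DTM}_2$ | every $d\ge4\Lambda$ | $(\Lambda/k)^{1/2}$ |
| $k^{\rm th}$NN | $d\ge4\sqrt{k\Lambda}$ | $(\Lambda/k)^{1/4}$ |
| order $q$ | $k/n$ fixed | $\min\{\sqrt d,q',n^{1/4}\}/\sqrt n$ |

In high dimension, averaging over the neighbors thus improves the exponent from $1/4$ to $1/2$.

For $q>1$, some regularity is necessary. Take $P=m\delta_0+(1-m)\delta_z$ with $\|z\|=1$ and $m\le1/2$ fixed. Then $D_q(0)=0$, while $\hat D_q(0)$ has order $k^{-1/(2q)}$ with probability bounded away from zero.

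## 3 Conclusions

NN anomaly scores converge uniformly at rates that do not deteriorate beyond a fixed level as the dimension grows. These rates are minimax optimal for $k\le n/4$ and $d\ge4\log(en/k)$. Outside this range the upper bounds still hold, but we do not claim that they are sharp. We have not optimized the universal constants.

## References

[1] A. Asadi, E. Abbe, S. Verdú. Chaining mutual information and tightening generalization bounds. NeurIPS, 2018.

[2] P. Bartlett, S. Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. JMLR, 2002.

[3] M. Boedihardjo. Sharp bounds for max-sliced Wasserstein distances. arXiv:2403.00666.

[4] F. Chazal, D. Cohen-Steiner, Q. Mérigot. Geometric inference for probability measures. Found. Comput. Math., 2011.

[5] F. Chazal, P. Massart, B. Michel. Rates of convergence for robust geometric inference. Electron. J. Stat., 2016.

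[6] X. Gu, L. Akoglu, A. Rinaldo. Statistical analysis of nearest neighbor methods for anomaly detection. NeurIPS, 2019.

[7] R. van Handel. Chaining, interpolation, and convexity II: the contraction principle. Ann. Probab., 2018.

[8] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[9] K. G. Larsen, N. Schalburg. Tight generalization bounds for large-margin halfspaces. arXiv:2502.13692.

[10] Y. Li, P. Long, A. Srinivasan. Improved bounds on the sample complexity of learning. J. Comput. Syst. Sci., 2001.

[11] P. Massart. *Concentration Inequalities and Model Selection*. Springer, 2007.

[12] R. T. Rockafellar, S. Uryasev. Optimization of conditional value-at-risk. J. Risk, 2000.

# Appendices

## A Auxiliary Results

### A.1 A sparse contraction inequality

**Lemma A.1.** Let $z_1,\dots,z_n$ and a nonempty set $\mathcal U$ lie in the unit ball of a Euclidean space. Let $\chi:\mathbb R\to\mathbb R$ be 1-Lipschitz and $1\le j\le n$. Suppose that for each $u\in\mathcal U$, at most $j$ of the numbers $\chi(\langle u,z_a\rangle)$ are nonzero. Then, for a standard Gaussian vector $g$,
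$$\mathbb E\sup_{u\in\mathcal U}\sum_{a=1}^ng_a\chi(\langle u,z_a\rangle)\lesssim\sqrt{j\log(en/j)}.$$

*Proof.* We may assume that $\mathcal U$ is finite and that some $z_a\ne0$. Put $\mu=j/n$ and $\lambda=\log(e/\mu)$. Let $U=U(g)$ be a maximizer and $f_a=\chi(\langle U,z_a\rangle)$.

We construct $\sigma$-fields $\mathcal F_0\subset\mathcal F_1\subset\cdots$, with $\mathcal F_0$ trivial, by making noisy observations. Write $U_l=\mathbb E[U\mid\mathcal F_l]$.

Each observation has the following form. A vector $W$ is determined by $g$ and the past. We observe its coordinates along an orthonormal system determined by the past, with fresh Gaussian noises of variances $\sigma_i^2\le v$, where $v$ is deterministic. (If $W=0$ almost surely, we observe nothing.) By the Gaussian maximum entropy bound and $\log(1+xy)\le x+\log y$ for $y\ge1$, the mutual information with $g$ increases by at most
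$$\tfrac12\Big(\mathbb E\|W\|^2/v+\mathbb E\sum_i\log(v/\sigma_i^2)\Big).\tag{1}$$

*Step 1: seminorms.* Let $\nu_1\ge\nu_2\ge\cdots$ be the eigenvalues of $\sum_az_az_a^\top$, padded with zeros, so that $\sum_i\nu_i\le n$. Define
$$j_l=\mu\sum_i\nu_i\min\{\mu i2^{-l},\,2^l/(\mu i)\}^{1/2}.$$
Then $\sum_lj_l\lesssim j$ and $2^{-1/2}\le j_{l+1}/j_l\le2^{1/2}$. For a random vector $V$, let
$$N_l(V)^2=\frac{2^l}{\lambda j_l}\sup_w\ \mathbb E\sum_aw_a\langle V,z_a\rangle^2,$$
where the supremum is over random $w\in[0,1]^n$ with $\mathbb E\sum_aw_a\le j_l$. This is a seminorm, and conditional expectations contract it by Jensen's inequality. Rescaling weights shows that $2^{1/2}N_l^2\le N_{l+1}^2\le2^{3/2}N_l^2$, and that every random $w\in[0,1]^n$ satisfies
$$\mathbb E\sum_aw_a\langle V,z_a\rangle^2\le\lambda2^{-l}\Big(j_l+\mathbb E\sum_aw_a\Big)N_l(V)^2.\tag{2}$$

We claim that any $W$ with $\mathbb E\|W\|^2=b^2$ has an observation $Y$, of information at most $2^l$, such that
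$$N_l(W-Y)\le K_0b.\tag{3}$$
Put $i_0=\lfloor2^l/\mu\rfloor$ and $v=b^22^{-l}$. In the eigenbasis, observe the coordinates $i\le i_0$ with noise variances $v\min\{1,i2^{-l}\}$, and set the others to zero. The information bound follows from (1) and $\sum_{i\le2^l}\log(2^l/i)\le2^l$.

Since $j_l\ge\mu^22^{-l}\nu_{i_0+1}\sum_{i\le i_0}i\ge2^l\nu_{i_0+1}/4$, the discarded part has seminorm at most $2b$. The inner product $\xi_a$ of the noise with $z_a$ is Gaussian with variance $v_a\le v$, and $\sum_av_a\le vj_l/\mu^2$. Also,
$$\mathbb E\,\xi_a^21\{\xi_a^2>8\lambda v\}\lesssim v_ae^{-2\lambda}\le v_a\mu^2.$$
Hence $\mathbb E\sum_aw_a\xi_a^2\lesssim\lambda vj_l$ for admissible $w$, which proves (3).

*Step 2: first family of observations.* This step adapts [7]. Let $\epsilon=1/(8K_0)$, and let $V_l$ minimize the strongly convex functional
$$\Psi_l(V)=\mathbb E\|V\|^2+\epsilon^2N_l(U-V)^2$$
over all square-integrable random vectors. Conditioning on $g$ does not increase $\Psi_l$, so $V_l$ is a function of $g$. Put $s_l=N_l(U-V_l)$. We have $\min\Psi_l\le1$ and
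$$\min\Psi_l-\min\Psi_{l-1}\ge\epsilon^2(1-2^{-1/2})s_l^2.$$
Thus $\sum_ls_l^2\lesssim1$.

Let $b_l=N_l(U-U_l)$ and $W_l=V_l-\mathbb E[V_l\mid\mathcal F_l]$. Comparing $\Psi_l$ at $V_l$ and at $\mathbb E[V_l\mid\mathcal F_l]$ gives $\mathbb E\|W_l\|^2\le\epsilon^2(b_l+s_l)^2$.

Include in $\mathcal F_{l+1}$ the observation $Y_l$ of $W_l$ given by (3). Then $\tilde U=\mathbb E[V_l\mid\mathcal F_l]+Y_l$ is $\mathcal F_{l+1}$-measurable, so
$$b_{l+1}\le2N_{l+1}(U-\tilde U)\le4\big(s_l+K_0\epsilon(b_l+s_l)\big)\le b_l/2+5s_l.$$
Since $b_0\le2$, it follows, whatever else $\mathcal F_{l+1}$ contains, that
$$\sum_lb_l^2\lesssim1.\tag{4}$$

*Step 3: second family of observations.* Define
$$J_l=\Big\{a:\max_{i\le l}\mathbb P(f_a\ne0\mid\mathcal F_i)\ge\tfrac12\Big\},\qquad A_l=\sum_{a\in J_l}z_az_a^\top.$$
These increase to limits $J_\infty$ and $A_\infty$. Doob's inequality gives $\mathbb E\operatorname{tr}A_\infty\le\mathbb E|J_\infty|\le2j$.

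Let $n_l(\theta)$ be the expected number of eigenvalues of $A_l$ exceeding $\theta$, and let $\theta_l=\min\{\theta\ge0:n_l(\theta)\le2^l\}$. Since $n_l\le n_\infty$,
$$\sum_l2^l\theta_l\le2\int_0^\infty n_\infty(\theta)\,d\theta\le4j.$$

Let $\Pi_l$ project onto the span, over $i\le l$, of the eigenvectors of $A_i$ with eigenvalue above $\theta_i$. With $\Pi_{-1}=0$, put
$$\Gamma_i=\Pi_i-\Pi_{i-1},\qquad\alpha_i^2=\mathbb E\operatorname{tr}(A_\infty\Gamma_i),\qquad\beta_i^2=\mathbb E\|\Gamma_iU\|^2.$$
Then $\mathbb E\operatorname{rank}\Gamma_i\le2^i$, $\sum_i\alpha_i^2\le2j$ and $\sum_i\beta_i^2\le1$.

For each $i\le l$, include in $\mathcal F_{l+1}$ an observation of $\Gamma_iU$ in the range of $\Gamma_i$, with noise variance $\beta_i^22^{-i}4^{i-l}$. This completes the construction of $\mathcal F_{l+1}$. By (1) with $v=\beta_i^22^{-i}$, these observations cost at most $\sum_{i\le l}2^i(1+l-i)\lesssim2^l$. Hence $I(g;\mathcal F_l)\lesssim2^l$.

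Let $c_l^2=\mathbb E\|A_l^{1/2}(U-U_{l+1})\|^2$. For $i>l$,
$$\|A_l^{1/2}\Gamma_iU\|^2\le\|A_{i-1}^{1/2}\Gamma_iU\|^2\le\theta_{i-1}\|\Gamma_iU\|^2.$$
For large $i$ we have $\theta_i=0$, so $A_l^{1/2}(I-\Pi_i)=0$. The conditional mean $U_{l+1}$ has no larger error than the sum of the observations just made. Therefore
$$c_l\le\sum_{i\le l}\alpha_i\beta_i2^{i/2-l}+\sum_{i>l}\theta_{i-1}^{1/2}\beta_i.$$
Summing the geometric series and applying Cauchy–Schwarz,
$$\sum_l2^{l/2}c_l\lesssim\sum_i\alpha_i\beta_i+\sum_{i\ge1}(2^i\theta_{i-1})^{1/2}\beta_i\lesssim\sqrt j.\tag{5}$$

*Step 4: chaining.* Put $f^{(l)}_a=1\{a\in J_l\}\chi(\langle U_l,z_a\rangle)$. If $a\notin J_l$, then $f_a=0$ with conditional probability above $1/2$, so
$$\chi(\langle U_l,z_a\rangle)^2\le2\,\mathbb E[\langle U-U_l,z_a\rangle^2\mid\mathcal F_l].\tag{6}$$
By (2), (4) and (6), $f^{(l)}\to f$ in $L^2$.

Set $J_{-1}=\emptyset$, $c_{-1}=0$ and $k_l=\mathbb E|J_{l+1}\setminus J_{l-1}|$, so that $\sum_lk_l\le4j$. For $a\in J_l$, the increment $|f^{(l+1)}_a-f^{(l)}_a|$ is at most $|\langle U_{l+1}-U_l,z_a\rangle|$. For $a\in J_{l+1}\setminus J_l$ there is one further term, controlled by (6).

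Use Jensen's inequality on $J_{l-1}$. On the remaining indices, use (2) with the weights $1\{a\in J_{l+1}\setminus J_{l-1}\}$ and their conditional expectations given $\mathcal F_l$. This gives
$$\mathbb E\|f^{(l+1)}-f^{(l)}\|^2\lesssim c_{l-1}^2+\lambda2^{-l}(j_l+k_l)b_l^2.$$

The relative entropy of a law with respect to the standard Gaussian is at least half the squared norm of its mean. Thus $\mathbb E\|\mathbb E[g\mid\mathcal F_l]\|^2\le2I(g;\mathcal F_l)\lesssim2^l$. As $f^{(0)}$ is deterministic,
$$\mathbb E\langle g,f\rangle=\sum_l\mathbb E\langle g,f^{(l+1)}-f^{(l)}\rangle\lesssim\sum_l2^{l/2}c_{l-1}+\sqrt\lambda\sum_l(j_l+k_l)^{1/2}b_l.$$
By (4) and (5), this is at most $K\sqrt{j\lambda}$. ∎

### A.2 Deviations of smoothed balls

Here and in B.1 and B.2, rescale so that $R=1/2$ and translate so that $0\in S$. Put $L=\log(8/\delta)$, $\bar t=\min\{t,1\}$ and $\ell(t)=\log\log(e/\bar t)$. For $1\le Q\le Q'$, concavity gives
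$$1+\log Q\le H(Q)\le2Q^2\Lambda,\qquad H(Q')\le(Q'/Q)^2H(Q).\tag{7}$$

For $t>0$ and $Q\ge1$, define the *ramp* $\varphi_{x,t,Q}$ by
$$y_{x,t}(z)=\frac{(t^2-\|x-z\|^2)_+}{t\,\bar t},\qquad\varphi_{x,t,Q}=\min\{1,Qy_{x,t}\}.$$
It equals 1 on $B(x,t-\bar t/Q)$ and vanishes at distance $t$ or more from $x$. The *tent* with parameters $(x,t,Q)$ is $\varphi_{x,t,2Q}-\varphi_{x,t,Q}$. It vanishes unless $t-\bar t/Q<\|x-z\|<t$.

**Lemma A.2.** Fix $z_1,\dots,z_n\in S$, and let $\epsilon_a$ be independent uniform signs. With probability at least $1-e^{-L}$, every ramp or tent $\varphi$ satisfies
$$\Big|\sum_a\epsilon_a\varphi(z_a)\Big|\lesssim\sqrt{(j+\sqrt{jk})\,(H(Q)+\ell(t)+L)},\tag{8}$$
where $j=|\{a:\varphi(z_a)>0\}|$.

*Proof.* Group the functions with $j\ge1$ by:

- their type, ramp or tent;
- the range $Q\in[2^i,2^{i+1})$;
- the range $j\in(j_0/2,j_0]$, where $j_0\in\{n,n/2,\dots\}$;
- the scale $t\in(2^{-l-1},2^{-l}]$ for $l\ge0$, or $t>1$, which we index by $l=-1$.

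We split each group into pieces on which $y_{x,t}$ is the positive part of a bounded linear form.

For $t>1$, one piece suffices. The ball meets $S$, so $\|x\|\le t+1/2$. We may take $t\le\|x\|+3/2$, because increasing $t$ further does not change $\varphi$ on $S$. Then $y_{x,t}$ is the positive part of a linear form of norm at most $K$ in $(1,z,\|z\|^2)$.

For $l\ge0$, choose a maximal subfamily whose supports in $\{1,\dots,n\}$ are disjoint. It has at most $2n/j_0$ members. Every center $x$ in the group is within $2^{1-l}$ of the center $x_0$ of one of them. On the piece assigned to $x_0$, $y_{x,t}$ is the positive part of a linear form of norm at most $K$ in
$$\big(1,\ 2^l(z-x_0),\ 4^l\|z-x_0\|^2\big)\,1\{\|z-x_0\|\le3\cdot2^{-l}\}.$$

On each piece, therefore, $\varphi(z_a)=\chi(\langle u,\tilde z_a\rangle)$. Here $u$ and $\tilde z_a$ lie in the unit ball of $\mathbb R^{d+2}$, and $\chi$ is a fixed $K2^i$-Lipschitz function. With $\lambda=\log(en/j_0)$, we claim that the piece has Gaussian width at most
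$$K\sqrt{j_0\,d\log(1+4^i\lambda/d)}.\tag{9}$$
If $4^i\lambda\le d$, this follows from Lemma A.1.

Otherwise, let $\|v\|_*$ be the Euclidean norm of the $\min\{n,\lceil2j_0\rceil\}$ largest numbers $|\langle v,\tilde z_a\rangle|$. Euclidean distances in the piece are at most $K2^i\|u-u'\|_*$. For standard Gaussian $G$, Jensen's inequality applied to $e^{x^2/4}$ gives $\mathbb E\|G\|_*\lesssim\sqrt{j_0\lambda}$.

The dual Sudakov inequality [8] covers the unit ball by $\exp(K(\mathbb E\|G\|_*/r)^2)$ balls of $\|\cdot\|_*$-radius $r$. Take $r=\sqrt{j_0\lambda/d}$ and refine each ball by the volume bound. The entropy of the piece at radius $s\sqrt{j_0}$, for $s\le1$, is then at most $Kd\log(e+2^i\sqrt{\lambda/d}/s)$. Its diameter is at most $2\sqrt{j_0}$, so Dudley's entropy integral gives (9).

Rademacher averages are at most a constant times Gaussian ones. By concentration for Rademacher processes [8], the supremum in (8) over a piece is at most a constant times (9) plus $K\sqrt{j_0v}$, except with probability $e^{-v}$, for $v\ge1$. Take
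$$v=L+K\big(\lambda+\log(i+2)+\log(l+3)\big)$$
and sum over all pieces. Finally, use concavity and $\lambda/\Lambda\le1+\sqrt{k/j_0}$ to replace $\lambda$ by $\Lambda$. ∎

Let $\Delta=K_1\sqrt{\Lambda/k}$ for a large universal $K_1$. Call $(x,t)$ *light* if $t>0$ and $t+\Delta<\max\{r_m(x),\hat r_m(x)\}$.

**Lemma A.3.** Suppose $k\ge K(\Lambda+L)$. With probability at least $1-\delta/2$, every ramp or tent $\varphi$ with light $(x,t)$ has $\alpha:=(P+P_n)(\varphi>0)/m\le13$ and
$$|(P_n-P)\varphi|\lesssim m\,\alpha^{1/4}\sqrt{\frac{H(Q)+\ell(t)+L}{k}}.\tag{10}$$

*Proof.* Let $X'$ be an independent copy of the sample $X$. Let $\mathcal E$ be the event that all sums $\sum_a(\varphi(X_a)-\varphi(X'_a))$ obey (8), with twice the constant and with $j$ counted in the pooled sample. Random swaps and Lemma A.2 give $\mathbb P(\mathcal E^c)\le2e^{-L}$. So with probability at least $1-\delta/2$ we have $\mathbb P(\mathcal E\mid X)\ge1/2$. Fix such an $X$.

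*Step 1.* On $\mathcal E$ the following holds for $j\ge k$: if one sample has at most $j$ points in $B(x,t+\Delta)$, then the other has fewer than $4j$ points in $B(x,t)$.

Suppose not. Put $\gamma_i=2^{-i/2}\Delta/4$, $s_0=t$ and $s_{i+1}=s_i+\gamma_i<t+\Delta$. Let $i\ge0$ be the first index for which the pooled count in $B(x,s_{i+1})$ is below $2^{i+3}j$. The pooled count in $B(x,s_i)$ is then at least $2^{i+2}j$. So the two sample sums of $\varphi_{x,s_{i+1},1/\gamma_i}$ differ by at least $2^{i+2}j-2j\ge2^{i+1}j$.

By (7) and (8), they differ by at most $K\sqrt{2^ij(2^ik/K_1^2+L)}$. This is a contradiction when $K_1$ and $k/L$ are large.

*Step 2.* If $t+\Delta<r_m(x)$, then $X'$ has at most $3k$ points in $B(x,t+\Delta)$ with probability at least $2/3$. This event meets $\mathcal E$, so $\hat F_x(t)<12m$.

If $t+\Delta<\hat r_m(x)$, then $F_x(t)\le8m$. Otherwise Chebyshev's inequality would put at least $4k$ points of $X'$ in $B(x,t)$ with probability above $1/2$, contradicting Step 1. In both cases $\alpha\le13$.

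*Step 3.* Fix $\varphi$. By Markov's and Chebyshev's inequalities, with probability at least $3/5$ the pooled support has size at most $5\alpha k$ and $|\sum_a\varphi(X_a')-nP\varphi|\le\sqrt{5\alpha k}$. This event meets $\mathcal E$, and (10) follows. ∎

## B Proof of Theorems

### B.1 Proof of Theorem 2.2

The condition $\eta\le1$ allows us to apply Lemma A.3. If $(x,t)$ is light and $t\ge1/Q$, then $\ell(t)\le H(Q)$, and (10) gives
$$\hat F_x(t)\ge F_x(t-1/Q)-m\eta,\qquad F_x(t)\ge\hat F_x(t-1/Q)-m\eta.$$

The upper bound is trivial if $p+m\eta>1$. Otherwise take $t=r_{p+m\eta}(x)+1/Q$. If $\hat r_p(x)>t+\Delta$, then $(x,t)$ is light and $\hat F_x(t)\ge p$, a contradiction.

The lower bound is trivial if $p\le m\eta$. Otherwise take $t=\hat r_p(x)+1/Q$. If $r_{p-m\eta}(x)>t+\Delta$, then $(x,t)$ is light and $F_x(t)\ge p-m\eta$, again a contradiction. Since $\Delta\le K_1/Q$, the first statement follows.

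For a class of VC dimension $V$, the result of [10] gives, with probability at least $1-\delta/2$,
$$|P_nB-PB|\le\epsilon(P_nB+PB+m/e)\quad\text{for all }B,\qquad\epsilon=K\sqrt{(V\Lambda+L)/k},$$
provided $\epsilon\le1/2$. Balls have $V=d+1$. Inverting the distribution functions gives the second statement for any $\eta\ge6\epsilon$. ∎

### B.2 Proof of Theorem 2.3

We work on the event used in B.1. Fix $x$ and $q$ and drop them from the notation. Put $\eta_0=\sqrt{(\mathcal H_q+L)/k}$ and $\eta=K_2\eta_0$, where $K_2$ is a large universal constant. In particular $\Delta+\eta_0<\eta$. Since $|\hat D-D|\le R$, we may assume that $\eta$ is below a small universal constant.

Write $\rho(v)=r_{mv}(x)$, $\hat\rho(v)=\hat r_{mv}(x)$ and $t_0=\rho(1)$. Then $D=\|\rho\|_q$ in $L^q(0,1)$, and (A1) gives $|\rho(v)-t_0|\le|v-1|$.

*Step 1: taking $q$th roots.* For $q<\infty$, put
$$\omega(T)=T^{q-1}\min\{T,q\},\qquad a_0(T)=\int_0^{1/2}(T-v)_+^q\,dv.$$
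We claim that for $T,s\ge0$,
$$a\ge a_0(T-s),\quad0\le b\le s\,\omega(T)\quad\Longrightarrow\quad(a+b)^{1/q}-a^{1/q}\le5s\,\bar T^{1/q}.\tag{11}$$
The case $T=0$ is trivial. Otherwise, by concavity, the difference is at most
$$\frac{b}{q\,a_0(T)^{1-1/q}}+\big[a_0(T)^{1/q}-a_0(T-s)^{1/q}\big].$$
Minkowski's inequality bounds the bracket by $s\bar T^{1/q}$. With $w=\min\{1,T/q\}$, integration over $[0,w/2]$ gives $a_0(T)\ge wT^q/4$. So the first term is at most $4sw^{1/q}$, and (11) follows.

*Step 2: cases covered by Theorem 2.2.* In each of the three cases below, there is $s\lesssim\eta$ such that
$$\rho(v-s)-s\le\hat\rho(v)\le\rho(v+s)+s\qquad(0<v\le1).\tag{12}$$

- If $\mathcal H_q=d\Lambda$, use the second statement of Theorem 2.2.
- If $\mathcal H_q=H((k/\Lambda)^{1/4})$, take $Q=\sqrt{k/\mathcal H_q}$. With $A=\sqrt{k\Lambda}/d$, we have $\mathcal H_q\ge dA/(1+A)$. Hence $Q^2\Lambda/d\le A(1+A)$ and $H(Q)\le2\mathcal H_q$.
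- If $\mathcal H_q=H(q')$ and $\eta\ge c/q'$, with $c$ a small universal constant, take $Q=q'$.

For $q=\infty$, (12) and (A1) finish the proof. For $q<\infty$, put $a=\|\rho(\cdot-s)\|_q^q$, $a+b=\|\rho(\cdot+s)\|_q^q$ and $T=\rho(1+s)\le t_0+s$. Assumption (A1) gives $a\ge a_0(T-2s)$, and (A0) gives
$$b=\int_{1-s}^{1+s}\rho^q-\int_{-s}^{s}\rho^q\le2s\big(T^q-(T-1)_+^q\big)\le2s\,\omega(T).$$
By (11) and (12), $|\hat D-D|\le11s$.

It remains to treat $q<\infty$ with $\mathcal H_q=H(q')$ and $\eta\le c/q'$.

*Step 3: a variational formula.* As in the representation of conditional value-at-risk [12], define
$$\Phi(t)=t^q-\frac1mP\big(t^q-\|x-\cdot\|^q\big)_+=\int_0^t\Big(1-\frac{F(r)}m\Big)\,d(r^q).$$
Then $\Phi(t)\le D^q$ for all $t$, and $\Phi(t)=\|\rho\wedge t\|_q^q$ for $t\le t_0$. The empirical version $\hat\Phi$ has the corresponding properties.

Suppose that either $\eta\le t\le r_m-\eta$ and $E=\Phi(t)$, or $\eta\le t\le\hat r_m-\eta$ and $E=\hat\Phi(t)$. We will show that
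$$|\hat\Phi(t)-\Phi(t)|\le\theta\,\omega(t)+\kappa E,\qquad\theta=\eta\,\bar t^{-1/(2q)},\quad\kappa=\theta\sqrt q\,\bar t/t.\tag{13}$$

Since $\ell(t)\le\log q+\bar t^{-1/q}$ and $\log q\lesssim H(q')$, (7) gives, for all $t>0$ and $Q\ge1$,
$$\sqrt{(H(Q)+\ell(t)+L)/k}\lesssim(1+Q/q')\,\eta_0\,\bar t^{-1/(2q)}.\tag{14}$$
For light $(x,t)$, every point of $S$ is at distance at least $t-1/2$ from $x$. In particular $y_{x,t}\le1$ on $S$.

*Step 4: proof of (13) for $q<2$.* Differentiating in $t$ verifies that
$$(t^q-r^q)_+=\frac q2t^{q-2}(t^2-r^2)_++\frac{q(2-q)}2\int_0^ts^{q-3}(s^2-r^2)_+\,ds.$$
On $S$ we have $(s^2-\|x-\cdot\|^2)_+=s\bar s\,\varphi_{x,s,1}$, which vanishes for $s\le t-1/2$. Integrating (10) and (14) gives, for every light $(x,t)$,
$$|\hat\Phi(t)-\Phi(t)|\lesssim\eta_0\,t^{q-1}\,\bar t^{\,1-1/(2q)}.\tag{15}$$
This implies (13).

It also proves the assertion for $q=1$. The derivation of (15) did not use (A1), and $H(1)\le2\mathcal H_1$, so (15) applies in all cases. Taking $t=r_m-\eta$ gives $D\le\Phi(t)+\eta\le\hat D+K\eta$; if $t\le0$, then $D\le\eta$. Taking $t=\hat r_m-\eta$ gives the reverse inequality.

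*Step 5: proof of (13) for $q\ge2$.* Put $t_1=t(1-1/(8q'))$ and $t_2=t(1-1/(4q'))$. Let $m\alpha$ be the $(P+P_n)$-mass of the shell $\{t_1<\|x-z\|<t\}$.

A ramp with $Q>16q'$ is the sum of a ramp with slope in $(8q',16q']$ and of tents with doubling slopes, all supported in this shell. So (10) and (14) give, for all $Q\ge1$,
$$|(P_n-P)\varphi_{x,t,Q}|\lesssim m\,\eta_0\,\bar t^{-1/(2q)}\big(1+\alpha^{1/4}Q/q'\big).$$

On $S$ we have $(t^q-\|x-\cdot\|^q)_+=\psi(y_{x,t})$, where $\psi(y)=t^q[1-(1-y\bar t/t)^{q/2}]$ is increasing and concave on $[0,1]$. Hence $\psi(y)=\int_{(0,1]}\min\{y,s\}\,\pi(ds)$ for a positive measure $\pi$ with
$$\int s\,d\pi=\psi(1)\le\omega(t),\qquad\int d\pi=\psi'(0)\le qt^{q-1}\bar t.$$
Since $\min\{y_{x,t},s\}=s\varphi_{x,t,1/s}$,
$$|\hat\Phi(t)-\Phi(t)|\lesssim\eta_0\,\bar t^{-1/(2q)}\big(\omega(t)+\alpha^{1/4}\log(eq)\,t^{q-1}\bar t\big).\tag{16}$$

We now bound $\alpha$. The function $\varphi_{x,t+\eta_0,1/\eta_0}-\varphi_{x,t_1,8q'}$ lies between the indicator of the shell and that of $\{t_2<\|x-z\|<t+\eta_0\}$. If $E=\Phi(t)$, its $P$-mean is at most
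$$m-F(t_2)\le mE/t_2^q\le m(eq)^{1/3}E/t^q.$$
If $E=\hat\Phi(t)$, the same bound holds for its $P_n$-mean. Both ramps are light, with slopes at most $1/\eta_0$ and radii at least $\eta_0$. Thus (10) gives
$$\alpha\lesssim q^{1/3}E/t^q+\sqrt{(H(1/\eta_0)+L)/k}.$$

The last term is at most $K/\sqrt{q'}$. Indeed, $L/k\le\eta_0^2$, and there are two cases:

- If $q'^2\Lambda\le d$, then $k\eta_0^2\ge q'^2\Lambda/2$, so $H(1/\eta_0)/k\le4/q'^2$.
- Otherwise $H(q')\ge d\log2$ and $H(1/\eta_0)\le H(q')+2d\log(1/\eta_0)$. So $H(1/\eta_0)/k\lesssim\eta_0^2\log(e/\eta_0)\lesssim1/q'$.

It follows that
$$\alpha^{1/4}\log(eq)\le1+\alpha\log^4(eq)\lesssim1+\sqrt q\,E/t^q.$$
Inserting this in (16) proves (13) for $K_2$ large.

*Step 6: upper bound on $\hat D$.* Since $t\ge\eta$ and $\eta\le c/q'$, in (13) we have $\kappa\le\eta^{1-1/(2q)}\sqrt q\le1/2$ for $c$ small. Consequently,
$$a^{1/q}-((1-\kappa)a)^{1/q}\le2\kappa t/q\le2\eta\qquad(0\le a\le t^q).\tag{17}$$

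Take $t=\hat r_m-\eta$. If $t<\eta$, then $\hat D\le2\eta$. Otherwise put $E=\hat\Phi(t)$, so that $\hat D\le E^{1/q}+\eta$. Let $\theta'=\theta\min\{1,q/t\}$ and $T=\min\{t,\rho(1+\theta)\}$. By (13),
$$(1-\kappa)E\le\int_0^t\big(1+\theta'-F(r)/m\big)\,d(r^q)\le D^q+\theta'T^q\le D^q+\theta\,\omega(T),$$
because the integrand is nonpositive on $[T,t)$. By (A1), $T\le t_0+\theta$ and $D^q\ge a_0(T-\theta)$. As $\theta\bar T^{1/q}\le\eta$, (11) and (17) give $\hat D\le D+8\eta$.

*Step 7: lower bound on $\hat D$.* Since $D\le t_0$, we may assume $t_0>20\eta$. Put
$$s=10\eta\,\bar t_0^{-1/q}\le\tfrac12,\qquad t=\rho(1-s)-\eta.$$
By Minkowski's inequality and (A1),
$$D\le\|\rho\wedge t_+\|_q+\eta+s^{1/q}\min\{s,\bar t_0\}\le\|\rho\wedge t_+\|_q+11\eta.$$
So we may assume $t\ge\eta$.

Then $\bar t\ge\bar t_0^2/25$. This is immediate if $\bar t_0^2\le25\eta$, and otherwise $t\ge t_0-s-\eta\ge\bar t_0/2$. Hence $\theta\le s/2$. With $E=\Phi(t)$ and $a=E-s\omega(t)$, (13) gives $\hat D^q\ge(1-\kappa)a$. Moreover,
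$$a\ge E-st^q=\int_0^{1-s}(\rho\wedge t)^q\ge a_0(t-s).$$
By (11) and (17), $E^{1/q}\le a^{1/q}+50\eta\le\hat D+52\eta$. Therefore $D\le\hat D+63\eta$. ∎

### B.3 Proof of Theorem 2.4

Integrating the tail bound in Theorem 2.3 and using $|\hat D_q-D_q|\le R$ gives the upper bound. For the lower bound, by scaling we may take $R=9$.

*Step 1: parameters.* Put $\gamma_0=e^{-2}/10$. We choose $a\in[1,\Lambda]$ and an integer $N\ge1$ such that
$$\frac{4N\Lambda}a\le d,\qquad N\Lambda\gtrsim\mathcal H_q,\qquad\gamma:=\frac{e^{-2a}}{10\sqrt N}\ge\min\Big\{\gamma_0,\frac{200}{Q_q}\Big\}.\tag{18}$$
Let $A=Q_q^2\Lambda/d$, $a=\min\{\Lambda,\max\{1,\frac18\log A\}\}$ and
$$N_*=\min\{ad/(4\Lambda),\ Q_q^2e^{-4a}/2000^2\}.$$
Treating $A\le e^8$ and $A>e^8$ separately shows that
$$N_*\Lambda\asymp d\min\{a,Ae^{-4a}\}\asymp d\min\{\Lambda,\log(1+A)\}.$$
Thus $\mathcal H_q\lesssim(1+N_*)\Lambda$. If $N_*\ge1$, take $N=\lfloor N_*\rfloor$. Otherwise reset $a=N=1$. In both cases (18) holds.

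*Step 2: the distributions.* Let $M=\lfloor1/(2m)\rfloor$, so that $M\ge\max\{2,1/(3m)\}$ and $\log M\asymp\Lambda$. Let $b=1+\lceil\Lambda/a\rceil$. A maximal $e^{-a}$-separated subset of the unit sphere of $\mathbb R^b$ projects onto an $e^{-a}$-net of the unit ball of $\mathbb R^{b-1}$. It therefore has at least $e^\Lambda\ge M$ points. Fix $M$ of them, $v_1,\dots,v_M$. Their pairwise inner products are at most $1-e^{-2a}/2$.

By (18), $\mathbb R^d$ contains a unit vector $e_0$ and $N$ copies of $\mathbb R^b$, all mutually orthogonal. Let $v_i^{(l)}$ denote $v_i$ in the $l$th copy. Join the origin to each point $z_{l,i}=e_0+v_i^{(l)}$ by a segment, which we call a *leg*.

Let $\zeta=\gamma/3$ and $0<\epsilon\le\zeta$. For $\sigma\in\{1,\dots,M\}^N$, the law $P_\sigma$ gives $z_{l,i}$ mass $m(1-\zeta)/N$ if $i=\sigma_l$, and mass $m(1-\zeta-\epsilon)/N$ otherwise. The remaining mass is at least $1/2$ and does not depend on $\sigma$. It is spread uniformly along the legs.

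*Step 3: $P_\sigma\in\mathcal P$.* The support has diameter at most $2\sqrt2$, and each leg has mass at most $3/(2NM)$. Fix $x$ and $m/2\le p<p'\le2m$ with $r_p<r_{p'}$. Each of the sets $B(x,r_p)$ and $\{z:\|x-z\|\ge r_{p'}\}$ has mass at least $m/2$, so each meets at least $mNM/3$ legs.

All legs contain the origin. Hence every sphere about $x$ with radius in $(r_p,r_{p'})$ meets at least $mNM/3$ legs. The distance to $x$ is 1-Lipschitz, and the mass per unit length is at least $1/(2\sqrt2NM)$. The open shell between the two radii has mass at most $p'-p$, so
$$p'-p\ge\frac{m}{6\sqrt2}\,(r_{p'}-r_p).$$
This gives (A1) with $R=9$ for $p\in[m/2,2m]$. For other $p$, the diameter bound suffices.

*Step 4: separation.* Let $x_\sigma=4e_0+N^{-1/2}\sum_lv_{\sigma_l}^{(l)}$. For $0\le s\le1$,
$$\|x_\sigma-sz_{l,i}\|^2=17-2s\big(4+N^{-1/2}\langle v_i,v_{\sigma_l}\rangle\big)+2s^2.$$
These distances lie in $[3,\sqrt{17}]$ and decrease in $s$ at a rate between $1/5$ and $\sqrt2$. The endpoints $z_{l,\sigma_l}$ are at distance $t_1=(11-2N^{-1/2})^{1/2}$. Every leg with $i\ne\sigma_l$ is at distance at least $t_1+\gamma$.

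The legs with $i=\sigma_l$ carry continuous mass between $m$ and $3m$ in total. Let $t_1+h(v)$ be the radius within which they carry continuous mass $mv$. Then $h(0)=0$, $1/15\le h'\le\sqrt2$ and $h(2\zeta)<\gamma$.

Under $P_{\sigma'}$, the endpoints $z_{l,\sigma_l}$ have total mass $m(1-v)$, where
$$v=\zeta+\epsilon\,d_H(\sigma,\sigma')/N\in[\zeta,2\zeta]$$
and $d_H$ is the Hamming distance. So the DTM of $P_{\sigma'}$ at $x_\sigma$ equals
$$G(v)=\Big((1-v)t_1^q+\int_0^v(t_1+h(w))^q\,dw\Big)^{1/q},$$
or $G(v)=t_1+h(v)$ if $q=\infty$.

We claim that $G'\gtrsim1$ on $[\zeta,2\zeta]$. This is clear for $q=\infty$. Otherwise put $T=t_1+h(v)$ and $Z=(T/t_1)^q\ge e^{q\gamma/200}$. Since $h'\ge1/15$, we have $G^q\le t_1^q+63T^q/q$, and so
$$G'=G\,\frac{T^q-t_1^q}{qG^q}\ge\frac{3(Z-1)}{q+63Z}.$$
By (18), either $\gamma\ge200/q'$, which gives $Z\ge eq$, or $\gamma\ge\gamma_0$, which gives $Z-1\ge q\gamma_0/200$. In both cases $Z-1\gtrsim q$, and the claim follows.

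The DTMs of $P_\sigma$ and $P_{\sigma'}$ therefore differ by at least $c\epsilon$ in sup norm whenever $d_H(\sigma,\sigma')\ge N/4$.

*Step 5: testing.* The Gilbert–Varshamov bound gives a set $\Sigma\subset\{1,\dots,M\}^N$ with pairwise Hamming distances at least $N/4$, with $|\Sigma|\ge2$ and $\log|\Sigma|\gtrsim N\Lambda$.

Any two of our laws differ on at most $2N$ atoms, each of mass at least $m/(2N)$, and by $m\epsilon/N$ on each. Bounding relative entropy by the $\chi^2$ divergence gives
$$\mathrm{KL}(P_\sigma^n\,\|\,P_{\sigma'}^n)\le4k\epsilon^2.$$
Take $\epsilon=\min\{\zeta,\sqrt{\log|\Sigma|/(8k)}\}$, so that these divergences are at most $\frac12\log|\Sigma|$. Under this condition, Birgé's form of Fano's lemma [11, Corollary 2.18] states that every test errs with probability at least $1/(2e+1)$ under some $P_\sigma$. The minimax risk is thus at least
$$c\,\epsilon\gtrsim\min\big\{\gamma,\sqrt{\mathcal H_q/k}\big\}.$$

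If $Q_q\ge1$, then $\mathcal H_q\le2Q_q^2\Lambda\le2k/Q_q^2$. If $Q_q<1$, then $\gamma\ge\gamma_0$. In both cases (18) gives $\gamma\gtrsim\min\{1,\sqrt{\mathcal H_q/k}\}$, which completes the proof. ∎
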